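# Why Is Generic Overdemand at Most One? A Short Proof for Gross Substitutes at Minimal Prices

Claude

*Autonomous unpublished manuscript*

Minimal Walrasian prices can come within one unit of coordinating a market. Hsu, Morgenstern, Rogers, Roth, and Vohra showed that if buyers have generic matroid-based valuations, and each picks any most-preferred bundle in which every good adds value, then no good is overdemanded by more than 1 at these prices. Their proof expands the prices along paths in a graph of indifferences. We give a short proof that needs no such expansion. We hand a good to a buyer who wants it but was not allocated it, and fill the resulting vacancies one at a time. The final welfare does not depend on which buyer we started with, so genericity leaves room for only one such buyer. The argument treats unit-demand and matroid-based valuations together, and needs the weights to be independent only over $\{-1,0,1\}$. It also applies to arbitrary gross substitutes valuations, provided that they have no ties in welfare.

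Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General

General Terms: Economics, Theory

Additional Key Words and Phrases: Minimal Walrasian prices, overdemand, gross substitutes, vacancy chains

> *"The whole acts as one market, not because any of its members survey the whole field, but because their limited individual fields of vision sufficiently overlap..."*
>
> — Friedrich A. Hayek, The Use of Knowledge in Society

## 1. INTRODUCTION

Walrasian prices promise that every buyer can be given a favorite bundle without exceeding the supply of any good. They do not tell a buyer with several favorites which one to take, and buyers who decide independently may all ask for the same good. The overdemand theorem of Hsu et al. [2016a, Theorem 2.2] says that little can go wrong when the prices are minimal and the valuations are generic and matroid-based. As long as buyers do not take goods that add nothing to their bundles, demand for each good exceeds supply by at most one unit. This theorem is our subject; the statistical results of the same paper are separate.

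The original proof appears in the extended version [Hsu et al. 2016b]. It records indifferences in a *swap graph*, proves that the graph is acyclic, writes each price as a sum along a path, and compares two such sums to bound the in-degrees. This is done for unit demand in Section 4 of that paper, and the strategy is carried over to matroid-based valuations in the much longer Section 5. Summing indifferences is delicate once buyers hold several goods. One buyer may occur many times on a path, so her weights may repeat or cancel.

Our proof *performs* the swaps, each on the bundle that the buyer currently holds. At every moment each buyer has one bundle, however often she has moved. We can therefore apply genericity to total welfare, and no coefficients need to be tracked. The only outside input is the standard exchange property of a single gross substitutes valuation. The construction of matroid-based valuations is used once, to observe that a value is a subset sum of weights minus a constant.

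Several ingredients have earlier sources. Following indifferences back to a free good is the idea behind the swap graph, and our Lemma 3.1 is Lemma 3.4 of Hsu et al. [2016b], which we reprove. They note that the unit-demand case also follows from work of Braverman et al. [2014]. Our sequences of swaps are akin to augmenting paths [Murota 1996], and we borrow their name from the vacancy chains of labor markets [Blum et al. 1997]. The proof is motivated by the fact that a minimal price equals the welfare gained from an extra copy of the good [Gul and Stacchetti 1999], although it does not use that fact. In a different direction, Paes Leme and Wong [2015] and Cohen-Addad et al. [2015] show that a gross substitutes market with a unique optimal allocation has *some* Walrasian prices with no overdemand. Those prices are in general not minimal.

## 2. OVERDEMAND AND TIES IN WELFARE

We begin with the model. There are $n$ buyers and $k$ goods, and good $g$ has supply $s_g\ge 1$. A *bundle* is a subset of $[k]$. Buyer $i$ has a monotone valuation $v_i$ on bundles, with $v_i(\emptyset)=0$. At prices $p\in\mathbb{R}^k_{\ge0}$ she *demands* the bundles $S$ that maximize $v_i(S)-p(S)$, where $p(S)=\sum_{g\in S}p_g$. A good is *priced* if $p_g>0$, and *free* otherwise.

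A *profile* $X=(X_1,\dots,X_n)$ gives each buyer a bundle, with no regard for supply. Its *welfare* is $\sum_i v_i(X_i)$, and it is *demanded* if each buyer $i$ demands $X_i$. Prices are *Walrasian* if some demanded profile, called a *Walrasian allocation*, uses each good $g$ at most $s_g$ times, and exactly $s_g$ times if $g$ is priced. They are *minimal* if no other Walrasian price vector lies coordinatewise below them.

We write $S+g$ and $S-g$ for adding and removing a good. A good $g\in S$ is *essential* in $S$ for buyer $i$ if $v_i(S-g)<v_i(S)$. A bundle is *non-degenerate* if all its goods are essential, and a profile is non-degenerate if all its bundles are. Note that

$$\text{every priced good in a demanded bundle is essential,}\tag{1}$$

since otherwise the buyer would gain by dropping it.

As in Hsu et al. [2016b], buyers choose among their non-degenerate demanded bundles. For unit demand, this means taking at most one good. By (1), the convention only stops buyers from taking free goods that add nothing.[^1]

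*Matroid-based valuations* [Ostrovsky and Paes Leme 2015] are built by three rules. A valuation ignores goods outside its ground set, and ground sets may include auxiliary goods that are not for sale.

- *Weighted matroid.* Given a matroid on a set of goods with nonnegative weights $w$, let $v(S)=\max\{w(I): I\subseteq S \text{ independent}\}$, where $w(I)=\sum_{e\in I}w_e$.
- *Merge.* Given $v'$ and $v''$, let $v(S)=\max_{T\subseteq S}\,[v'(T)+v''(S\setminus T)]$.
- *Endowment.* Given $v'$ and a subset $J$ of its ground set, let $v(S)=v'(S\cup J)-v'(J)$.

The *weights* of the market are the numbers $w_e$, one for each element of each matroid in the construction of each buyer's valuation.

Definition 2.1 *Generic weights.* Matroid-based valuations are *generic* if the only solution of $\sum_e\alpha_e w_e=0$ with all $\alpha_e\in\{-1,0,1\}$ is $\alpha=0$.

Equivalently, different subsets of the weights have different sums. A unit-demand valuation is a weighted uniform matroid of rank one, and in that case this is Definition 2.1 of Hsu et al. [2016a]. Independence over any larger set of coefficients, such as the integers, implies the condition.

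THEOREM 2.2 (after Hsu et al.). *Suppose that buyers have generic matroid-based valuations and face minimal Walrasian prices. However they choose among their non-degenerate demanded bundles, each good $g$ is chosen by at most $s_g+1$ buyers.*

The proof uses only two properties of these valuations. The first is that they are *gross substitutes* [Ostrovsky and Paes Leme 2015]. This means that if $S$ is demanded and some prices rise, then some bundle demanded at the new prices contains all the goods of $S$ whose prices did not change [Kelso and Crawford 1982]. We use the following standard equivalent form. The symbol $\bot$ stands for "no good", so that $S+\bot=S-\bot=S$ and $p_\bot=0$.

FACT 2.3 [Fujishige and Yang 2003]. *A monotone valuation $v$ is gross substitutes if and only if, for all bundles $A,B$ and every $g\in B\setminus A$, there is $a\in(A\setminus B)\cup\{\bot\}$ with*

$$v(A)+v(B)\le v(A+g-a)+v(B-g+a).$$

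The two pairs of bundles have the same total price. Hence, *if $A$ and $B$ are demanded, then so are $A+g-a$ and $B-g+a$.*

The second property is the following, which we check in Section 4.

Definition 2.4 *Tie-free valuations.* Valuations $v_1,\dots,v_n$ are *tie-free* if distinct non-degenerate profiles have distinct welfare.

Say that a buyer *wants* $g$ if $g$ is essential in some bundle that she demands. In Theorem 2.2 buyers only choose goods that they want, so it is enough to prove the next statement.

THEOREM 2.5. *Suppose that buyers have tie-free gross substitutes valuations. At minimal Walrasian prices, each priced good $g$ is wanted by exactly $s_g+1$ buyers, and each free good $g$ by at most $s_g$ buyers.*

## 3. VACANCY CHAINS

We now prove Theorem 2.5. Fix minimal Walrasian prices $p$ and a Walrasian allocation $\mu$.

To *prune* a bundle, delete inessential goods one at a time until it is non-degenerate. This preserves its value, so by monotonicity every good that was essential survives. By (1), pruning a demanded bundle removes only free goods, and the bundle stays demanded. We may therefore assume that $\mu$ is non-degenerate.

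Call buyer $i$ a *rival* for $g$ if she wants $g$ but $g\notin\mu_i$. Our task is to show that a priced good has exactly one rival and that a free good has none. Minimality and tie-freeness each enter through one short lemma.

LEMMA 3.1. *Every priced good has a rival.*

PROOF. Suppose that a priced good $g$ has none. By (1), each buyer $i$ with $g\notin\mu_i$ strictly prefers $\mu_i$ to every bundle containing $g$. So she still demands $\mu_i$ when $p_g$ is lowered by a small $\varepsilon>0$. A buyer with $g\in\mu_i$ gains $\varepsilon$ on $\mu_i$ and at most $\varepsilon$ on any other bundle. The lower prices are thus Walrasian, contradicting minimality. ∎

Write $\mathrm{cost}(X)=\sum_i p(X_i)$.

LEMMA 3.2. *If $X$ and $Y$ are demanded profiles of equal cost and $g$ is essential in $X_i$, then $g\in Y_i$.*

PROOF. Every buyer has the same utility in $X$ as in $Y$, so equal cost gives equal welfare. By tie-freeness, the two profiles coincide after pruning. The good $g$ survives the pruning of $X_i$, so it belongs to $Y_i$. ∎

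PROOF OF THEOREM 2.5. Let $i$ be a rival for a good $g$. We give her $g$, and pass whatever she releases to another buyer.

*The chain.* Start with $X^0=\mu$, $g_0=g$, and $i_0=i$. At step $t$ we have a demanded profile $X^t$, distinct goods $g_0,\dots,g_t$, and a rival $i_t$ for $g_t$. Only $g_0,\dots,g_{t-1}$ have been taken in earlier steps, so $i_t$ has not yet held $g_t$.

Apply Fact 2.3 with $A$ her current bundle and $B$ a demanded bundle in which $g_t$ is essential for her. She takes $g_t$ and releases some $g_{t+1}\in A\cup\{\bot\}$, giving a demanded profile $X^{t+1}$. If $p_{g_{t+1}}=0$, stop. Otherwise, continue with a rival $i_{t+1}$ for $g_{t+1}$, which exists by Lemma 3.1. The changes in cost telescope, so every profile $X^r$ in the chain satisfies

$$\mathrm{cost}(X^r)=\mathrm{cost}(\mu)+p_g-p_{g_r}.\tag{2}$$

*No good repeats.* Suppose that $g_{t+1}=g_r$ for some $r\le t$. Since $g_t\notin A$, we have $r<t$. Thus $t\ge1$ and $g_t$ is priced, hence essential in the bundle of $i_t$ in $X^{t+1}$. But $i_t$ does not hold $g_t$ in $X^r$, which has the same cost by (2). This contradicts Lemma 3.2.

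The goods therefore stay distinct, and the chain stops at a demanded profile $X$ with

$$\mathrm{cost}(X)=\mathrm{cost}(\mu)+p_g.\tag{3}$$

The good $g$ was taken once and never released. So $i$ holds $g$ in $X$, and she is the only rival for $g$ who does.

*A priced good has only one rival.* Suppose that $p_g>0$, and run the chain from any rival $i'$ for $g$, ending at $X'$. By (3), $X$ and $X'$ have equal cost. By (1) and Lemma 3.2, $i'$ holds $g$ in $X$ as well as in $X'$. Hence $i'=i$.

*A free good has no rival.* Suppose that $p_g=0$. Then $g_1\ne\bot$, since otherwise step 0 would make $B-g$ demanded, although it has the same price as $B$ and a smaller value. So $g_1$ belongs to $\mu_i$, where it is essential. By (3), $\mu$ and $X$ have equal cost, and Lemma 3.2 gives $g_1\in X_i$. But $i$ released $g_1$ and, not being a rival for it, never took it back. This is a contradiction. ∎

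## 4. GENERIC VALUATIONS ARE TIE-FREE

To finish the proof of Theorem 2.2, we connect the weights to Definition 2.4.

LEMMA 4.1. *Generic matroid-based valuations are tie-free.*

PROOF. Every matroid-based valuation can be written as

$$v(S)=\max\{w(I): I\in\mathcal F,\ \gamma(I)\subseteq S\}-c,\tag{4}$$

where $\mathcal F$ is a family of sets of indices of its weights, $\gamma(I)$ is a set of goods (those that $I$ needs), and $c$ is a constant. This follows by induction on the construction:

- For a weighted matroid, take the independent sets, with $\gamma(I)=I$ and $c=0$.
- For a merge, take the unions $I'\sqcup I''$ with $I'\in\mathcal F'$, $I''\in\mathcal F''$, and $\gamma'(I')\cap\gamma''(I'')=\emptyset$. Such a union needs $\gamma'(I')\cup\gamma''(I'')$, and $c=c'+c''$.
- For an endowment, keep the family, with $\gamma(I)=\gamma'(I)\setminus J$ and $c=c'+v'(J)$.

If $I$ attains the maximum in (4), then no good of $S\setminus\gamma(I)$ is essential in $S$. So if $S$ is non-degenerate, then $S=\gamma(I)$.

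Now let $X$ and $Y$ be non-degenerate profiles of equal welfare, and choose maximizers $I_i$ for $X_i$ and $K_i$ for $Y_i$. The constants cancel, leaving $\sum_i w(I_i)=\sum_i w(K_i)$. Each weight occurs at most once on each side, so genericity gives $I_i=K_i$ for all $i$. Hence $X_i=\gamma_i(I_i)=\gamma_i(K_i)=Y_i$. ∎

Theorem 2.2 now follows from Theorem 2.5.

Hsu et al. [2016a] ask whether their theorem holds for richer classes of valuations. Gross substitutes valuations are now known to be more general than matroid-based ones [Husić et al. 2021], and Theorem 2.5 covers them whenever they are tie-free. This condition is typical in the following sense. Take any gross substitutes market and replace $v_i(S)$ by $v_i(S)+\sum_{g\in S}\varepsilon_{i,g}$, where the $\varepsilon_{i,g}$ are independent and uniform on $[0,\varepsilon]$ for some $\varepsilon>0$. Monotonicity is preserved, and the added terms cancel in Fact 2.3. Each of the finitely many pairs of distinct profiles ties with probability zero. So Theorem 2.5 applies to the perturbed market with probability one.

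## 5. OPEN QUESTIONS

The proof suggests two questions. First, Lemma 3.2 concerns exact ties. If buyers accept any bundle within $\delta$ of their best utility, how does overdemand in a randomly perturbed market grow with $\delta$? Second, our buyers take at most one copy of each good. What are the right notion of genericity and the right bound when they may take several?

## REFERENCES

Blum, Y., Roth, A. E., and Rothblum, U. G. 1997. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory 76,* 2, 362–411.

Braverman, M., Chen, J., and Kannan, S. 2014. Optimal provision-after-wait in healthcare. In *Innovations in Theoretical Computer Science (ITCS)*. arXiv:1312.1955.

Cohen-Addad, V., Eden, A., Feldman, M., and Fiat, A. 2015. The invisible hand of dynamic market pricing. arXiv:1511.05646.

Fujishige, S. and Yang, Z. 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research 28,* 3, 463–469.

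Gul, F. and Stacchetti, E. 1999. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory 87,* 1, 95–124.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. 2016a. Do prices coordinate markets? *ACM SIGecom Exchanges*. Short version.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. 2016b. Do prices coordinate markets? In *ACM Symposium on Theory of Computing (STOC)*. Numbering refers to the extended version, arXiv:1511.00925, June 2016.

Husić, E., Loho, G., Smith, B., and Végh, L. A. 2021. On complete classes of valuated matroids. arXiv:2107.06961.

Kelso, A. and Crawford, V. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica 50,* 6, 1483–1504.

Murota, K. 1996. Valuated matroid intersection II: Algorithms. *SIAM Journal on Discrete Mathematics 9,* 4, 562–576.

Ostrovsky, M. and Paes Leme, R. 2015. Gross substitutes and endowed assignment valuations. *Theoretical Economics 10,* 3, 853–865.

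Paes Leme, R. and Wong, S. C. 2015. Computing Walrasian equilibria: Fast algorithms and structural properties. arXiv:1511.04032.

[^1]: Some such convention is necessary. Suppose that $n$ generic unit-demand buyers all prefer a good $a$ of supply $n$ to a good $b$ of supply 1. Both minimal prices are zero, and every buyer demands $\{a,b\}$.
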